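# Predicting Unseen Aspects in Web Search: Extrapolating Greedy Distinct Counts under Any Symmetric Similarity

Claude

*Autonomous unpublished manuscript*

The breadth of an intrinsically diverse search task is measured by its number of distinct aspects, where distinctness is decided by a similarity threshold [Raman et al. 2014]. We ask how many new aspects the next $m$ queries will bring, given the first $n$. If similarity were transitive, this would be the unseen species problem. It is not transitive, so there are no species and no frequencies to extrapolate from. We solve the problem for independent, identically distributed queries and an arbitrary symmetric similarity relation, measuring worst-case mean squared error relative to $m^2$. The answer depends on which of the two counting rules of Raman et al. is used. If a new aspect must differ from *all* earlier queries, the error can vanish (as $m\to\infty$) exactly when $m=o(n)$. If it need only differ from the earlier queries that were *kept*, the error can vanish exactly when $m=o(n\log n)$. For this greedy rule and $m=tn$ with $t$ fixed, the optimal error is $n^{-\min\{1,\,2/(1+t)\}+o(1)}$. Thus the optimal horizon and exponent known for species hold without transitivity and without any assumption on degree or dimension. The main tool is a multiplicity for each query whose law is an exact mixture of binomials.

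## 1. INTRODUCTION

A search engine that retrieves proactively for a topic must decide when it has seen enough of that topic. Raman et al. [2014] select intrinsically diverse sessions by counting the distinct aspects among the queries that follow an initiator. They also suggest that an estimate of the number of aspects could guide prefetching. Suppose, then, that we have logged $n$ successor queries of one initiator and counted their aspects. How many more aspects will appear among the next $m$ successors?

The count is defined twice in that article, and the definitions differ. In Step 9 of its mining procedure, a query is distinct if its character-trigram cosine with every preceding query is below 0.6. We call this the *strict rule*. The function GETNUMDISTINCT in its Algorithm 2 compares a query only with the preceding queries that were themselves kept. We call this the *greedy rule*. The two agree for an equivalence relation, but Table I shows that they differ on ordinary queries.

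**Table I. The Two Rules on Three Successive Queries**

| Query | Cosine with query 1 | Cosine with query 2 | Strict rule | Greedy rule |
|---|---|---|---|---|
| 1. leopard diet | | | new | new |
| 2. leopard | 0.71 | | not new | not new |
| 3. leopard habitat | 0.53 | 0.62 | not new | new |

The greedy count looks like the harder one to predict. It is the size of a random greedy independent set in an unknown graph, and one query can start a long cascade of changed decisions. We show that it is in fact predictable much further ahead than the strict count.

We assume throughout that queries are i.i.d. and that similarity is symmetric. We first determine the minimax error for the strict rule up to constants (Section 3). For the greedy rule, we then define the multiplicity of a query through a modified run of the rule, and prove that it has the same form of law as the multiplicity of a species (Section 4). Finally, we turn these multiplicities into a predictor that uses only the pairwise comparisons among the observed queries (Section 5). Table II summarizes the results.

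**Table II. Minimax Mean Squared Error Divided by $m^2$, for I.I.D. Queries**

| Count | Error for $m=tn$, $t>0$ fixed | For $m\to\infty$, error vanishes iff |
|---|---|---|
| Species (previously known) | $n^{-\min\{1,\,2/(1+t)\}+o(1)}$ | $m=o(n\log n)$ |
| Strict rule, worst symmetric relation | $\Theta(1)$ | $m=o(n)$ |
| Greedy rule, worst symmetric relation | $n^{-\min\{1,\,2/(1+t)\}+o(1)}$ | $m=o(n\log n)$ |

## 2. RELATED WORK

Good [1953] estimated the probability that the next observation is a new species, and Good and Toulmin [1956] predicted the number of new species for $m\le n$. Orlitsky et al. [2016] showed that the limit of prediction is of order $n\log n$ (see also Valiant and Valiant [2016]). Polyanskiy and Wu [2019] found the optimal error exponent for fixed $m/n$. Eriksson [2026] studies a version in which each observation is a set of species. All of these works rely on species identities. We use their lower bounds and extend the upper bounds, in horizon and exponent, to a setting without such identities.

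The closest work on nontransitive similarity is by Maurer [2022], who studies the probability that the next point of a metric space is far from all earlier points. This is the one-step problem for the strict rule. Using a variance bound due to Chatterjee, he obtains mean squared error $O(1/n)$, and he notes that it is unclear what should replace occupancy counts in this setting. Our multiplicities provide a replacement for the greedy rule. Our lower bound for the strict rule adapts his example of a sphere with a rare point at its center. Chatterjee et al. [2025] develop leave-one-out estimates more generally. We know of no earlier distribution-free guarantee for extrapolating the greedy count to $m\ge n$.

The greedy rule is also the leader algorithm for clustering [Hartigan 1975], the basis of sequence clustering tools such as CD-HIT [Li and Godzik 2006], and the process of random sequential adsorption [Evans 1993]. We borrow several ideas from its study.

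- The growing sequences of Section 4 are those counted in series expansions for adsorption [Dickman et al. 1991].
- A random prefix is known to leave a graph of small degree [Blelloch et al. 2012]. Corollary 4.2 is a version for connected sets.
- Influence is commonly bounded through time-ordered paths [Penrose and Yukich 2002; Nguyen and Onak 2008].
- Lemma C.4 is an i.i.d. analogue of the one-adjustment bound of Censor-Hillel et al. [2016].

Our weights realize the bias–variance trade-off identified by Polyanskiy and Wu [2019], and Laguerre polynomials have appeared in related extrapolation problems [Jana et al. 2020]. The new ingredients are the multiplicities, their exact law, and their concentration for arbitrary symmetric relations.

*RELATION to Raman et al. [2014].* We take the two counting rules and the prefetching motivation from that article. It uses the count as a filter and does not study its growth or compare the rules. None of its theorems is needed here.

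## 3. COUNTING DISTINCT ASPECTS

### 3.1. Setting

Let $\mathcal Q$ be a measurable space of queries with a measurable symmetric relation $\sim$, and write $N(x)=\{y:y\sim x\}$. Queries $X_1,X_2,\dots$ are drawn independently from an unknown distribution $\mu$. One may think of one successor from each of many sessions with the same initiator. Let $\mathcal F_i=\sigma(X_1,\dots,X_i)$. Logarithms are natural unless a base is shown.

A *greedy run from* $L\subseteq\mathcal Q$ reads a sequence $z$ in order. It keeps a term if the term lies in $L$ and is similar to no earlier kept term, and otherwise discards it. The *live set* $L[z]$ is what remains of $L$ after removing $N(y)$ for every kept term $y$. Put $L_i=\mathcal Q[X_1,\dots,X_i]$, so that $X_{i+1}$ is kept exactly when it lies in $L_i$.

Let $D_i$ be the number of kept queries among the first $i$. The quantity to be predicted is $U=D_{n+m}-D_n$. The minimax error is

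$$\mathcal R(n,m)=\sup_{(\mathcal Q,\sim)}\ \inf_{\hat U}\ \sup_\mu\ \mathbb E\Big(\frac{\hat U-U}{m}\Big)^2,$$

where $\hat U$ ranges over functions of $X_1,\dots,X_n$. The strict rule counts $X_i$ if it is similar to none of $X_1,\dots,X_{i-1}$. We write $U^*$ and $\mathcal R^*$ for the corresponding quantities.

### 3.2. Can We Extrapolate the Strict Count?

Under the strict rule, one generic query can end all discovery. It is not counted itself, yet it disqualifies every later query that resembles it. Its arrival time cannot be foreseen, and this limits prediction to the near future.

**THEOREM 3.1.** *For all $n,m\ge1$, the error $\mathcal R^*(n,m)$ is within absolute constant factors of $\min\{1,\ 1/m+m/n\}$.*

The proof is given in Appendix A. The lower bound holds even if $\mu$ is known. The greedy rule escapes this obstruction, because a generic query that arrives late is discarded and has no further effect.

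### 3.3. Can Greedy Clusters Be Treated as Species?

A natural approach is to attach each discarded query to the earliest kept query similar to it, and to use the cluster sizes as species frequencies. This fails already for the Good–Turing estimate, which is the number of singleton clusters divided by $n$.

Let $\mu$ be uniform on $n$ queries that form $n/3$ unrelated copies of the three-query path in Table I. As $n\to\infty$, the arrivals in one copy become three independent unit-rate Poisson processes on $[0,1]$. The middle query stays live with probability $e^{-3}$, and each end with probability $e^{-1}(1+e^{-2})/2$. Hence

$$\mathbb E\,\mu(L_n)\to(e^{-1}+2e^{-3})/3\approx0.156.$$

The middle query forms a singleton with probability $e^{-3}$. An end forms a singleton when it arrives exactly once and either the other end comes first in the copy, or it comes first itself and the middle never arrives. These events have probabilities $e^{-1}(1+e^{-2})/4$ and $e^{-2}(1-e^{-1})$. The expected Good–Turing estimate therefore tends to

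$$(e^{-1}/2+2e^{-2}-e^{-3}/2)/3\approx0.143.$$

The bias does not vanish, so we need a different notion of frequency.

## 4. MULTIPLICITIES WITHOUT SPECIES

### 4.1. Protected Runs

To measure the frequency of a query $x$, we rerun the greedy rule while protecting $x$. Any query that would be kept and would thereby block $x$ is set aside, and from then on it is protected too.

**ALGORITHM 1:** Protected run (set $L$; root $x\in L$; sequence $y_1,y_2,\dots$)

> **for** $i=1,2,\dots$ **do**
> &emsp;**if** $y_i\notin L$, or $y_i$ is similar to an earlier kept term, **then** *discard* $y_i$
> &emsp;**else if** $y_i$ is similar to $x$ or to an earlier absorbed term **then** *absorb* $y_i$
> &emsp;**else** *keep* $y_i$

The *multiplicity* of $x$ is the number of absorbed terms. When $\sim$ is equality, it is the number of other occurrences of $x$. In Table I, taking each query as the root and reading the other two in order gives multiplicities 2, 2 and 0.

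### 4.2. What Is the Law of a Multiplicity?

Every absorption enlarges the protected region, and every kept term shrinks the live set. Nevertheless, the probability of a pattern of absorptions does not depend on their positions.

Call a sequence *growing* if every term after the first is similar to some earlier term. Let $Y_0,Y_1,\dots$ be i.i.d. with law $\mu$ and independent of the $X_i$.

**THEOREM 4.1.** *For every symmetric relation, every $\mu$, and every measurable $L$, there is a measure $\nu_L$ on $[0,1]$ of total mass $\mu(L)$ with the following property. In the protected run from $L$ with root $Y_0$ on $Y_1,\dots,Y_k$, for every $k\ge0$ and $A\subseteq\{1,\dots,k\}$,*

$$\Pr[\,Y_0\in L\text{ and the set of absorbed positions is }A\,]=\int p^{|A|}(1-p)^{k-|A|}\,\nu_L(dp).\tag{1}$$

*Moreover, for all $k,r\ge0$,*

$$\Pr[\,(Y_0,\dots,Y_r)\text{ is growing and lies in }L[X_1,\dots,X_k]\,]=\int p^r(1-p)^k\,\nu_L(dp).\tag{2}$$

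The proof is given in Appendix B. By (1), the multiplicity is a mixture of binomials. By (2) with $r=0$, the same mixing measure gives the probability that a future query is kept. In particular,

$$\mathbb E D_k=\int\frac{1-(1-p)^k}{p}\,\nu_{\mathcal Q}(dp).$$

This is the classical formula for a species accumulation curve, in which $\nu_{\mathcal Q}$ would be the law of the probability of a randomly drawn individual's species.

Since $\binom{b+r}{r}p^r(1-p)^b\le1$, Eq. (2) also shows that live queries are sparsely connected.

**COROLLARY 4.2.** *For all $b,r\ge0$, the probability that $(Y_0,\dots,Y_r)$ is growing and lies in $L_b$ is at most $\binom{b+r}{r}^{-1}$.*

## 5. PREDICTING NEW ASPECTS

### 5.1. The Predictor

Knowing $\mathbb EU$ is not enough, because early queries can have a lasting effect. If the relation is complete bipartite, for example, the first query decides which side is counted forever. We therefore use a short prefix only to fix a live set, and compute multiplicities within that set.

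For large $n$, define

$$\beta=\sqrt{\frac{\log\log n}{\log n}},\qquad \ell=\lceil\beta n\rceil,\qquad b=2\ell,\qquad s=n-b,\qquad k=s-1,$$

$$\rho=\lceil4\log_2n\rceil,\qquad W=\rho^{\lceil s/\ell\rceil},\qquad a=\log\frac{n}{W^6\log^2n}.$$

Let $I=\{b+1,\dots,n\}$, and let $G$ be the similarity graph on the indices $v\in I$ with $X_v\in L_b$. For $v\in G$, let $K_v$ be the multiplicity in the protected run from $L_b$ with root $X_v$ on $(X_i)_{i\in I\setminus\{v\}}$. All the $K_v$ can be computed in $O(n^3)$ time from the pairwise comparisons.

With the Laguerre polynomials $P_i(u)=\sum_{r=0}^i\binom ir(-u)^r/r!$, put

$$h(i)=\frac1m\sum_{j=s}^{s+m-1}\frac kj\int_0^a e^{-ku/j}P_i(u)\,du,\qquad S=\sum_{v\in G}h(K_v).\tag{3}$$

The predictor $\hat U$ is $mS/s$, clipped to $[0,m]$.

### 5.2. How Far Ahead Can We Predict?

**THEOREM 5.1.** *There are absolute constants $C$ and $n_0$ such that the following holds for every symmetric relation, every $\mu$, all $n\ge n_0$, and all $m\ge1$. With $t=m/n$,*

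$$\mathbb E\Big(\frac{\hat U-U}{m}\Big)^2\le C\max\{1,t^{-2}\}\;n^{-(1-C\beta)\min\{1,\,2/(1+t)\}}.$$

The proof is given in Appendix C. Theorem 4.1 reduces the bias to a calculation with binomials. Corollary 4.2 shows that, after the prefix, one query is unlikely to affect more than $n^{o(1)}$ multiplicities. A martingale argument shows that $U$ is concentrated once the prefix is fixed, however large $m$ is.

Since equality is a symmetric relation, the lower bounds for species apply, and they match.

**COROLLARY 5.2.** *(a) For every fixed $t>0$,*

$$\mathcal R(n,\lceil tn\rceil)=n^{-\min\{1,\,2/(1+t)\}+o(1)}.$$

*(b) If $m=m(n)\to\infty$, then $\mathcal R(n,m)\to0$ if and only if $m=o(n\log n)$.*

### 5.3. Will the Next Query Be New?

The multiplicities also repair the Good–Turing estimate of Section 3.3. Queries of multiplicity zero take the place of singleton clusters.

**THEOREM 5.3.** *Uniformly over symmetric relations and distributions, as $n\to\infty$,*

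$$\mathbb E\Big(\frac{|\{v\in G:K_v=0\}|}{s}-\mu(L_n)\Big)^2\le n^{-1+O(\beta)}.$$

Corollary 5.2 and Theorem 5.3 are also proved in Appendix C.

## 6. LIMITATIONS AND FUTURE WORK

Our results determine the exponent of the greedy error but leave a factor $n^{o(1)}$. We do not know whether nontransitivity costs more than a logarithmic factor. The parameters of Section 5.1 were chosen for the asymptotic proof and would need tuning at realistic sample sizes. We report no experiments.

The lower bounds are worst-case statements over large query spaces, and a particular relation may be easier. The i.i.d. assumption suits successors pooled across users better than the queries of a single session, and it excludes topics that drift. Extending the multiplicities to whole sessions as sampling units is a natural next step.

## 7. CONCLUSIONS

For i.i.d. queries under a symmetric similarity, the two definitions of a distinct aspect have very different worst-case behavior. The strict count can be extrapolated only over $o(n)$ further queries. The greedy count can be extrapolated over $o(n\log n)$, with the same error exponent as a count of species. The reason is that protected runs recover the binomial structure of species sampling without a partition into species.

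## APPENDIXES

## A. THE STRICT RULE

### A.1. Proof of Theorem 3.1

We state the upper bound so that it covers both rules. Let $\alpha_i$ be the conditional probability, given $\mathcal F_i$, that $X_{i+1}$ is counted. Under either rule, $\alpha_i$ is nonincreasing in $i$, and $\mathbb E\alpha_i=\int(1-p)^i\,\nu(dp)$ for a probability measure $\nu$. For the strict rule, $\nu$ is the law of $\mu(N(X_1))$. For the greedy rule, it is $\nu_{\mathcal Q}$, by (2).

**LEMMA A.1.** *Under either rule, if $m\le n$, the number of counted queries among $X_{n-m+1},\dots,X_n$ predicts the number among the next $m$ with normalized mean squared error at most $1/m+4m/n$.*

PROOF. The prediction error equals $\sum_{i=n}^{n+m-1}(\alpha_{i-m}-\alpha_i)$ plus a sum of $2m$ martingale differences, each of variance at most $1/4$. The first sum lies between $0$ and $m(\alpha_{n-m}-\alpha_{n+m})$.

The weighted AM–GM inequality gives $y^{n-m}-y^{n+m}\le2m/(n+m)$ for $y\in[0,1]$. Hence

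$$\mathbb E(\alpha_{n-m}-\alpha_{n+m})^2\le\mathbb E(\alpha_{n-m}-\alpha_{n+m})\le2m/n.$$

The claim follows from $(x+y)^2\le2x^2+2y^2$. ∎

Together with the trivial bound of 1, this proves the upper bound. For the lower bound we use two examples. In each, the mean squared error of any predictor is at least $\mathbb E\operatorname{Var}(U^*\mid\mathcal F_n)$.

First, let $\sim$ be equality, and let $\mu$ have one atom of mass $1/2$ and no other atoms. With probability at least $1/2$, the atom appears among the first $n$ queries. In that case $U^*=U$ is conditionally $\operatorname{Bin}(m,1/2)$. Therefore

$$\mathcal R^*(n,m)\ge\frac1{8m}\qquad\text{and}\qquad\mathcal R(n,m)\ge\frac1{8m}.\tag{4}$$

Second, take a hub of probability $p=1/(n+m)$ that is similar to every query. Spread the remaining mass, without atoms, over pairwise dissimilar queries. With probability $(1-p)^n\ge1/e$, the hub is absent from the first $n$ queries. Given such a sample, $U^*$ is the number of the next $m$ queries that precede the first hub.

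Conditionally, then, $U^*=m$ with probability $(1-p)^m\ge1/e$, and $U^*<m/2$ with probability at least $1-e^{-mp/2}\ge mp/4$. Writing the variance as half the mean squared difference of two independent copies gives

$$\mathcal R^*(n,m)\ge\frac1e\cdot\frac1e\cdot\frac{mp}4\cdot\frac14=\frac{m}{16e^2(n+m)}.$$

Combining this with (4) proves the theorem. ∎

The second example can be approximated arbitrarily well with trigram cosine at threshold 0.6 over a large alphabet. Take the hub `abc`, and obtain the other queries by appending one new letter chosen uniformly. Their cosine is $1/\sqrt2$ with the hub and $1/2$ with one another.

## B. THE LAW OF A PROTECTED RUN

### B.1. Proof of Theorem 4.1

The proof rests on a deterministic description of the absorbed set.

**LEMMA B.1.** *Fix $x,y_1,\dots,y_k$ and $A\subseteq\{1,\dots,k\}$. Let $u=(y_i)_{i\in A}$ and $z=(y_i)_{i\notin A}$, each in its original order. The following are equivalent.*

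*(i) $x\in L$, and the protected run from $L$ with root $x$ absorbs exactly the positions in $A$.*

*(ii) The sequence $(x,u)$ is growing, and all its terms lie in $L[z]$.*

PROOF. Assume (i). Then $(x,u)$ is growing and lies in $L$. Absorbed terms never cause a discard, so the kept terms are exactly those of the greedy run from $L$ on $z$. A kept term is not similar to $x$ or to an earlier absorbed term, since it would then have been absorbed. It is not similar to a later absorbed term, since that term would then have been discarded. Thus all terms of $(x,u)$ lie in $L[z]$.

Assume (ii), so that $x\in L$. We show by induction on $i$ that $y_i$ is absorbed if $i\in A$, and otherwise has the same status as in the greedy run from $L$ on $z$.

If $i\in A$, then $y_i\in L[z]$, so $y_i$ is not discarded. It is absorbed because $(x,u)$ is growing.

If $i\notin A$, the two runs have the same earlier kept terms, so they agree on whether $y_i$ is discarded. Suppose it is not. Then the greedy run keeps it, so $N(y_i)$ is disjoint from $L[z]$. Hence $y_i$ is similar to no term of $(x,u)$, and the protected run keeps it too. ∎

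Apply the lemma to $Y_0,Y_1,\dots,Y_k$. Condition (ii) does not depend on how $u$ and $z$ are interleaved, so its probability depends only on $k$ and $|A|$.

If $\mu(L)=0$, take $\nu_L=0$. Otherwise, conditionally on $Y_0\in L$, the absorption indicators form an infinite exchangeable sequence of zeros and ones. By de Finetti's theorem, its law is a mixture of i.i.d. Bernoulli($p$) laws. Let $\nu_L$ be $\mu(L)$ times the mixing measure. This gives (1).

The left side of (2) is the probability of (ii) when $u$ has length $r$ and $z$ has length $k$. So (2) follows from the lemma and from (1) applied with $k+r$ terms. ∎

## C. GUARANTEES FOR THE PREDICTOR

### C.1. Proof of Theorem 5.1

Since $\lceil s/\ell\rceil\le1/\beta$ and $\log\log n=\beta^2\log n$, we have

$$W=n^{O(\beta)},\qquad a=(1-O(\beta))\log n,\qquad k=(1-O(\beta))n.$$

Choose $n_0$ so that $1\le a\le\log n$, $k\ge n/2$ and $b\ge n/\log^2n$ for all $n\ge n_0$. Put

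$$T=1+\frac mk,\qquad\theta=\min\Big\{\frac12,\frac1T\Big\},\qquad B=a\,e^{a(1/2-\theta)}\ge1,$$

$$\phi(p)=\frac1m\sum_{j=s}^{s+m-1}(1-p)^j,\qquad\psi(p)=\mathbb E\,h(\operatorname{Bin}(k,p)).$$

Write $\nu=\nu_{L_b}$. We only need integrals of polynomials against $\nu$, and these are $\mathcal F_b$-measurable by (1). The queries after the prefix are independent of $\mathcal F_b$, so Theorem 4.1 gives

$$\mathbb E[S/s\mid\mathcal F_b]=\int\psi\,d\nu,\qquad\mathbb E[U/m\mid\mathcal F_b]=\int\phi\,d\nu.\tag{5}$$

By (2), $\int p^2\,d\nu$ is the conditional probability that $(Y_0,Y_1,Y_2)$ is growing and lies in $L_b$. Since $\nu$ has mass at most 1, Cauchy–Schwarz and Corollary 4.2 give

$$\mathbb E\Big(\int p\,d\nu\Big)^2\le\mathbb E\int p^2\,d\nu\le\frac2{b^2}.\tag{6}$$

We first bound the bias.

**LEMMA C.1.** *We have $|h(i)|\le B$ for all $i$. For all $p\in[0,1]$,*

$$|\psi(p)-\phi(p)|\le4e^{-a\theta}+2/k+2B(a+T)\,p.$$

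PROOF. It suffices to prove both bounds for each term $j$ of the averages defining $h$ and $\phi$. Put $\tau=j/k\in[1,T]$, and let $h_j(i)=\tau^{-1}\int_0^ae^{-u/\tau}P_i(u)\,du$.

We use the classical bound $|P_i(u)|\le e^{u/2}$ for $u\ge0$ [Szegő 1975, Eq. (7.21.3)]. Since $\theta\le1/\tau\le1$, it gives $|h_j(i)|\le\int_0^ae^{u(1/2-\theta)}\,du\le B$.

Let $K\sim\operatorname{Bin}(k,p)$. From $\mathbb E\binom Kr=\binom krp^r$ we get $\mathbb EP_K(u)=P_k(pu)$. Termwise integration gives

$$\frac1\tau\int_0^\infty e^{-u/\tau}P_k(pu)\,du=\sum_{r=0}^k\binom kr(-p\tau)^r=(1-p\tau)^k.$$

Suppose $p\le1/(a+T)$. Then $p\tau\le1$ and $pa\le1$, so

$$|\mathbb Eh_j(K)-(1-p\tau)^k|\le\frac1\tau\int_a^\infty e^{-u/\tau+pu/2}\,du=\frac{e^{-a/\tau+pa/2}}{1-p\tau/2}\le4e^{-a\theta}.$$

For $y\in[0,1]$ and an integer $q\ge1$,

$$0\le e^{-qy}-(1-y)^q\le\tfrac12qy^2e^{-(q-1)y}\le1/q.$$

Hence $(1-p\tau)^k$ and $(1-p)^j$ are both within $1/k$ of $e^{-pj}$, which proves the claim for these $p$.

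If $p>1/(a+T)$, then $|\mathbb Eh_j(K)-(1-p)^j|\le B+1\le2B(a+T)p$. ∎

Next we bound the fluctuations of $S$. For $x\in G$, let $R^+(x)$ be the set of vertices reachable from $x$ by a path in $G$ with increasing indices, including $x$ itself. Define $R^-(x)$ in the same way with decreasing indices.

**LEMMA C.2.** *With probability at least $1-2n^{-2}$, every $x\in G$ has $|R^+(x)|\le W$ and $|R^-(x)|\le W$.*

PROOF. Divide $I$ into $\lceil s/\ell\rceil$ consecutive blocks of size at most $\ell$. A *witness* consists of an index $i\in I$ followed by $\rho$ other indices from a single block, listed in increasing or in decreasing order, such that the corresponding queries form a growing sequence in $L_b$. By Corollary 4.2, the probability that a witness exists is at most

$$2n^2\binom\ell\rho\Big/\binom{b+\rho}\rho\le2n^2(\ell/b)^\rho=2n^22^{-\rho}\le2n^{-2}.$$

Suppose there is no witness. Fix $i\in G$ and a block $J$. Consider the vertices other than $i$ that are reached from $i$ by an increasing path whose later vertices all lie in $J$. Each is adjacent to $i$ or to a smaller vertex of this set. If there were $\rho$ or more of them, the smallest $\rho$ would form a witness with $i$. So there are at most $\rho-1$.

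Let $Z_c$ consist of $x$ and the part of $R^+(x)$ in the first $c$ blocks. Every vertex of $Z_c\setminus Z_{c-1}$ is reached from some vertex of $Z_{c-1}$ by an increasing path whose later vertices lie in block $c$. Thus $|Z_c|\le\rho|Z_{c-1}|$. Since $|Z_0|=1$, we get $|R^+(x)|\le W$. Reversing the order gives the bound for $R^-(x)$. ∎

We use the Efron–Stein inequality in the following form [Boucheron et al. 2013, Theorem 3.1]. If $Z$ is a square-integrable function of independent variables, and each $Z^{-x}$ is a square-integrable function of all but the $x$th variable, then $\operatorname{Var}Z\le\sum_x\mathbb E(Z-Z^{-x})^2$.

**LEMMA C.3.** *For any fixed function $g$ with $|g|\le H$, the sum $Z=\sum_{v\in G}g(K_v)$ satisfies $\mathbb E\operatorname{Var}(Z\mid\mathcal F_b)\le24sH^2W^6$.*

PROOF. Let $Z^{-x}$ be the same sum computed after deleting index $x$ from $I$. If $x\notin G$, nothing changes. Let $x\in G$ and $v\in G\setminus\{x\}$, and compare the protected runs with root $X_v$ before and after the deletion.

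The status of an index is determined by whether it is adjacent to $v$ and by the statuses of its earlier neighbors in $G-v$. By induction, the two runs agree outside $R^+(x)$. So if $K_v$ changes, some $i\in R^+(x)$ is absorbed in one of the runs. Tracing absorptions backward gives a decreasing path from $i$ to a neighbor of $v$.

Hence $v$ lies in the closed neighborhood of $\bigcup_{i\in R^+(x)}R^-(i)$, as does $x$. The closed neighborhood of a vertex $y$ is contained in $R^+(y)\cup R^-(y)$. On the event of Lemma C.2, at most $2W^3$ summands therefore change, and $|Z-Z^{-x}|\le4HW^3$.

In all cases, $|Z-Z^{-x}|\le2Hn$. Applying Efron–Stein conditionally on $\mathcal F_b$ and taking expectations gives

$$\mathbb E\operatorname{Var}(Z\mid\mathcal F_b)\le s\,(16H^2W^6+4H^2n^2\cdot2n^{-2})\le24sH^2W^6.\qquad∎$$

It remains to bound the fluctuations of $U$. Let $V_j(L)$ be the expected number of terms kept by the greedy run from $L$ on $j$ independent queries.

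**LEMMA C.4.** *If $L'\subseteq L$, then $|V_j(L)-V_j(L')|\le j\,\mu(L\setminus L')$.*

PROOF. The case $j=0$ is trivial. Assume the claim for $j$, and put $E=L\setminus L'$ and $\delta=\mu(E)$. Consider runs of length $j+1$ from $L$ and from $L'$, and condition on their common first query $x$.

- If $x\notin L$, both runs discard it. The expected counts differ by at most $j\delta$.
- If $x\in L'$, both runs keep it, and the new live sets differ by $E\setminus N(x)$. The expected counts differ by at most $j\delta-j\mu(E\cap N(x))$.
- If $x\in E$, only the first run keeps it. The new live sets are $L\setminus N(x)$ and $L'$, and both contain $L'\setminus N(x)$. Comparing each with this subset, the expected counts differ by at most $1+j\delta+j\mu(L'\cap N(x))$.

By the symmetry of $\sim$ and Fubini's theorem,

$$\int_{L'}\mu(E\cap N(x))\,\mu(dx)=\int_E\mu(L'\cap N(x))\,\mu(dx).$$

Integrating the three bounds over $x$ therefore leaves $j\delta+\delta$. ∎

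**LEMMA C.5.** *For $j\ge b$, we have $\mathbb E\operatorname{Var}(D_j\mid\mathcal F_b)\le6j^2/b$. Consequently, $\mathbb E\operatorname{Var}(U\mid\mathcal F_b)\le24(n+m)^2/b$.*

PROOF. For $b\le i\le j$, consider the martingale $M_i=\mathbb E[D_j\mid\mathcal F_i]=D_i+V_{j-i}(L_i)$. For $i>b$, the variable $M_i'=D_{i-1}+V_{j-i}(L_{i-1})$ is $\mathcal F_{i-1}$-measurable. Conditional expectation minimizes squared error, so

$$\mathbb E(M_i-M_{i-1})^2\le\mathbb E(M_i-M_i')^2.$$

If $X_i\notin L_{i-1}$, then $M_i=M_i'$. Otherwise, Lemma C.4 gives $|M_i-M_i'|\le1+j\mu(L_{i-1}\cap N(X_i))$.

A query followed by two of its neighbors is a growing sequence. Corollary 4.2 thus gives

$$\mathbb E\big[\mathbf 1\{X_i\in L_{i-1}\}\,\mu(L_{i-1}\cap N(X_i))^2\big]\le\frac2{i(i+1)}.$$

Summing the orthogonal increments, we obtain

$$\mathbb E\operatorname{Var}(D_j\mid\mathcal F_b)\le\sum_{i=b+1}^j\Big(2+\frac{4j^2}{i(i+1)}\Big)\le2j+\frac{4j^2}b\le\frac{6j^2}b.$$

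The second claim follows from $U=D_{n+m}-D_n$. ∎

We now combine the lemmas. If $t>\log n$, then $n^{-2/(1+t)}\ge e^{-2}$, and the theorem holds because $|\hat U-U|\le m$. So assume $t\le\log n$, which gives $a+T=O(\log n)$.

Clipping cannot increase the error. Split $S/s-U/m$ into the deviation of $S/s$ from its conditional mean, the difference of the conditional means in (5), and the deviation of $U/m$ from its conditional mean. Lemmas C.1, C.3 and C.5, together with (6), give

$$\mathbb E\Big(\frac{\hat U-U}m\Big)^2=O\Big(\frac{B^2W^6}n+e^{-2a\theta}+\frac1{k^2}+\frac{B^2\log^2n}{b^2}+\frac{(1+1/t)^2}b\Big).\tag{7}$$

By the choice of $a$,

$$B^2=a^2e^ae^{-2a\theta}\le nW^{-6}e^{-2a\theta},\qquad e^{-2a\theta}\ge e^{-a}\ge\frac{\log^2n}n\ge\frac1b.$$

Hence (7) is $O(\max\{1,t^{-2}\}\,e^{-2a\theta})$. Finally, $T\le(1+t)n/k$, so

$$2a\theta\ge\frac{ak}n\min\Big\{1,\frac2{1+t}\Big\}=(1-O(\beta))\min\Big\{1,\frac2{1+t}\Big\}\log n.$$

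This proves the theorem. ∎

### C.2. Proof of Corollary 5.2

Let $\mathcal R_=(n,m)\le\mathcal R(n,m)$ be the minimax error when $\mathcal Q$ is countably infinite and $\sim$ is equality. We use two known lower bounds.

- For fixed $t>1$, we have $\mathcal R_=(n,\lceil tn\rceil)\ge n^{-2/(1+t)}/(\log n)^{O(1)}$ [Polyanskiy and Wu 2019, Theorem 11, with their Appendix C for fixed sample sizes].
- There are absolute constants $c,c',c''>0$ such that $\mathcal R_=(n,tn)\ge c''n^{-c'/t}$ for all $n$ and all $t\ge c$ [Orlitsky et al. 2016, Theorem 2].

For (a), the upper bound is Theorem 5.1. The lower bound is (4) when $t\le1$, and the first cited bound when $t>1$.

For (b), suppose that $m\to\infty$ and $m=o(n\log n)$. Apply Lemma A.1 when $m\le n^{3/4}$, and Theorem 5.1 otherwise. Both bounds tend to zero. Conversely, suppose $m\ge\delta n\log n$ along a subsequence, for some $\delta>0$. The second cited bound then gives $\mathcal R(n,m)\ge c''e^{-c'/\delta}$ for all large $n$ in that subsequence. ∎

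### C.3. Proof of Theorem 5.3

By Theorem 4.1, the estimator and $\mu(L_n)$ have conditional means $\int(1-p)^{s-1}\,d\nu$ and $\int(1-p)^s\,d\nu$ given $\mathcal F_b$. These differ by at most $\int p\,d\nu$, whose mean square is at most $2/b^2$ by (6). By Lemma C.3, the expected conditional variance of the estimator is at most $24W^6/s$.

To bound the conditional variance of $\mu(L_n)$, put $\delta_i=\mathbf 1\{i\in G\}\,\mu(L_b\cap N(X_i))$ for $i\in I$. Corollary 4.2 gives $\mathbb E\delta_i^\rho\le(\rho/b)^\rho$. By Markov's inequality, $\max_i\delta_i\le2\rho/b$ except with probability $n2^{-\rho}\le n^{-3}$.

Deleting an index $x\in I\setminus G$ changes nothing. Deleting $x\in G$ changes the kept indices only within $R^+(x)$, and so changes $\mu(L_n)$ by at most $|R^+(x)|\max_i\delta_i$. The change never exceeds 1. Lemma C.2 and Efron–Stein now give

$$\mathbb E\operatorname{Var}(\mu(L_n)\mid\mathcal F_b)\le n\big((2\rho W/b)^2+3n^{-2}\big).$$

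All three contributions are at most $n^{-1+O(\beta)}$. ∎
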